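\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}

\begin{document}
\title[Nonconvex inequalities by reflections]{Solving nonconvex inequality problems with a bounded number of reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the subgradient projection method, with its step doubled and with no perturbation, solves any locally Lipschitz semialgebraic inequality system in a bounded number of iterations near a point satisfying the Mangasarian--Fromovitz condition. No form of convexity is needed, and the constraints may be treated in any order. For a convex inequality in $\R^{n}$ with condition number $\kappa$, the worst-case number of iterations is $\kappa^{n/2+O(1)}$.
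\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Throughout, $X$ is a real Hilbert space. Our subject is the \emph{Nonconvex Inequality Problem} (NIP), which we state for a system of locally Lipschitz functions $f_{1},\dots,f_{m}:X\to\R$:
\begin{equation}
\mbox{(NIP):}\quad\mbox{Find }x\in X\mbox{ with }f_{j}(x)\leq0\mbox{ for }j=1,\dots,m.\label{eq:NIP}
\end{equation}
A classical approach is to pick a violated constraint $f_{j}$ and a subgradient $s\in\partial f_{j}(x)$, and to move from $x$ to
\begin{equation}
x-\lambda\frac{f_{j}(x)+\epsilon}{\|s\|^{2}}s.\label{eq:step}
\end{equation}
The choice $\lambda=1$, $\epsilon=0$ is the subgradient projection of \cite{Pol69,Rob76}, whose iterates may stay infeasible forever. Fukushima \cite{Fuk82} obtained finite convergence for a convex inequality with a Slater point by letting $\epsilon$ decrease slowly to zero. Pang \cite{Pan14} carried this over to a neighborhood of a point $\bar{x}$ at which $f(\bar{x})=0$, $0\notin\partial f(\bar{x})$ and $f$ is approximately convex.

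Approximate convexity allows smooth curvature but rules out concave kinks. It generally fails for a minimum of two affine functions, for the distance to a union of sets, and for a ReLU network. The sequence of perturbations must also be supplied by the user, and the number of iterations depends on it. Other work in this line \cite{DPI88,BWWX15,KRZ21,BBILS24,BT26,GBH26} treats convex problems, again with prescribed perturbations or step sizes.

For linear inequalities there is an older route to finite convergence. Motzkin and Schoenberg \cite{MS54} took $\lambda=2$ and $\epsilon=0$, which makes \eqref{eq:step} a reflection. They proved termination for finite linear systems whose solution set has interior, and for metric reflections in a convex body. Goffin \cite{Gof80} studied relaxation parameters close to $2$. Athreya, Burdzy and Duarte \cite{ABD18} proved termination for reflections in finitely many halfspaces taken in any order, motivated by uniform bounds on billiard collisions \cite{BFK98}. These results rely on the fact that a reflection never increases the distance to a feasible point, which is false without convexity.

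Results on nonconvex, nonsmooth problems give rates of convergence instead. Charisopoulos and Davis \cite{CD22} obtain linear convergence of the subgradient projection, and superlinear convergence of a bundle variant, for sharp functions that are semismooth uniformly along the solution set. Locally Lipschitz semialgebraic functions are semismooth at each point \cite{BDL09}, but not uniformly so. Lai and Song \cite{LS25} and Chzhen and Schechtman \cite{CS26} analyze subgradient steps of prescribed size on such functions through Lipschitz stratifications. For the related \emph{Set Intersection Problem}
\begin{equation}
\mbox{(SIP):}\quad\mbox{Given closed sets }S_{1},\dots,S_{m},\mbox{ find }x\in S_{1}\cap\dots\cap S_{m},\label{eq:SIP}
\end{equation}
the typical nonconvex result is local linear convergence, as in \cite{LLM09}.

\subsection{Contributions of this paper}

We prove that both the convexity and the perturbations can be removed. The method is \eqref{eq:step} with $\lambda=2$ and $\epsilon=0$, so it has no parameters. The constraint qualification is the nonsmooth Mangasarian--Fromovitz condition, which for $m=1$ is the condition $0\notin\partial f(\bar{x})$ of \cite{Pan14}. Below, $\kappa=L/\mu$ is the ratio of a Lipschitz constant to a common rate of descent.
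\begin{enumerate}
\item If the $f_{j}$ are semismooth, the method terminates from every point near $\bar{x}$, whichever violated constraints and subgradients are chosen (Theorem \ref{thm:local}(a)).
\item In $\R^{n}$, if each $f_{j}$ is semialgebraic, definable in an o-minimal structure, approximately convex, or a sum or difference of such functions, then \emph{one number bounds the lengths of all these runs} (Theorem \ref{thm:local}(b)). This is our main result.
\item Under a global descent condition, or a nonconvex form of the Slater condition, a semialgebraic system is solved from every starting point in at most $(2\kappa)^{C}$ iterations. The exponent does not depend on the coefficients of the data (Theorem \ref{thm:global}).
\item For a convex or approximately convex inequality in $\R^{n}$, the bound is $O(\kappa^{n/2+3}\ln2\kappa)$ for fixed $n$, and convex examples need $\Omega(\kappa^{n/2-1})$ iterations (Proposition \ref{prop:lower}). For a $\mathcal{C}^{1}$ matrix inequality of size $\nu$, the local bound is $O(\nu\kappa^{2}\ln^{2}2\kappa)$ in any Hilbert space.
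\end{enumerate}
We know of no earlier bound of this kind for subgradient reflections, even for a general convex function. The exponent $C$ in (3) is not explicit. In infinite dimensions our results do not contain that of \cite{Pan14}, and Example \ref{ex:Hilbert} shows that they cannot.

The proof has two parts. First, around every point, the linearizations of a definable function are accurate at all but a bounded number of dyadic scales (Theorem \ref{thm:tame}). The bad scales move with the point, but their number stays bounded. Second, a sequence of reflections can approach its last point only through a bounded number of scales, and it cannot stay long at any one of them (Theorem \ref{thm:run}).

\subsection{Notation}

\begin{description}
\item[$\B(x,r)$] The closed ball of radius $r$ about $x$.
\item[$d(x,S)$] The number $\inf_{y\in S}\|x-y\|$.
\item[$\mathbb{S}^{\nu}$] The symmetric $\nu\times\nu$ matrices, with the operator norm.
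\end{description}
A \emph{scale} is a number $2^{i}$ with $i\in\mathbb{Z}$.

\section{Preliminaries}

Let $f:X\to\R$ be locally Lipschitz. We write $f^{0}(x;d)$ for its Clarke directional derivative and $\partial f(x)\subset X$ for its Clarke subdifferential. The set $\partial f(x)$ is nonempty, convex and weakly compact, its support function is $f^{0}(x;\cdot)$, and $f^{0}$ is upper semicontinuous. Also, $\partial(f\pm h)(x)\subset\partial f(x)\pm\partial h(x)$. See \cite[Chapter 2]{Cla83}. We call $L$ a \emph{Lipschitz bound} for $f$ on $U\subset X$ if $|f(x)-f(y)|\leq L\|x-y\|$ and $\|s\|\leq L$ for all $x,y\in U$ and $s\in\partial f(x)$.

Our regularity properties are all expressed through the linearization error
\[
e_{f}(x,s;y):=f(x)+\langle s,y-x\rangle-f(y),\qquad s\in\partial f(x).
\]

\begin{defn}
(Approximate convexity) The function $f$ is \emph{$\epsilon$-convex on $U$} if $e_{f}(x,s;y)\leq\epsilon\|x-y\|$ for all $x,y\in U$ and $s\in\partial f(x)$. It is \emph{approximately convex at $\bar{x}$} if, for each $\epsilon>0$, it is $\epsilon$-convex on some ball about $\bar{x}$.
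\end{defn}

This is the form of the notion of \cite{NLT00} that is used in \cite{Pan14}.

\begin{defn}
(Semismoothness) The function $f$ is \emph{semismooth at $y$} if
\[
\sup_{s\in\partial f(x)}|e_{f}(x,s;y)|=o(\|x-y\|)\quad\mbox{as }x\to y.
\]
\end{defn}

Unlike \cite{Mif77}, we do not ask for directional derivatives. The next definition makes semismoothness quantitative without making it uniform in $y$.

\begin{defn}
\label{def:exc}(Exceptional scales) Fix $U\subset X$ and $\eta>0$. A scale $R$ is \emph{$\eta$-exceptional} for $f$ at $y\in U$ if
\[
|e_{f}(x,s;y)|>\eta R\quad\mbox{for some }x\in U\cap\B(y,R)\mbox{ and }s\in\partial f(x).
\]
Let $M(f,U,\eta)$ be the supremum over $y\in U$ of the number of such scales. We call $f$ \emph{boundedly semismooth at $\bar{x}$} if, for each $\eta>0$, there is a ball $U$ about $\bar{x}$ with $M(f,U,\eta)<\infty$.
\end{defn}

Shrinking $U$ or increasing $\eta$ does not increase $M(f,U,\eta)$, and the sum rule gives
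\begin{equation}
M(f\pm h,U,2\eta)\leq M(f,U,\eta)+M(h,U,\eta).\label{eq:sum}
\end{equation}
Bounded semismoothness at $\bar{x}$ implies semismoothness at $\bar{x}$. Indeed, all small scales are then not $\eta$-exceptional at $\bar{x}$, so $|e_{f}(x,s;\bar{x})|\leq2\eta\|x-\bar{x}\|$ for $x$ near $\bar{x}$.

The word \emph{definable} refers to a fixed o-minimal structure on the real field, for instance the semialgebraic sets. A semialgebraic set has \emph{complexity at most $D$} if it is a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$. The complexity of a function is that of its graph. We use the following facts, of which (O1)--(O4) are standard \cite{vdDM96}.
\begin{enumerate}
\item[(O1)] A set given by a first-order formula in definable sets is definable. In particular, the graphs of the Clarke subdifferentials of a definable family of locally Lipschitz functions form a definable family.
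\item[(O2)] A definable family of nonempty sets has a definable selection.
\item[(O3)] For a definable family of maps $h_{a}:A_{a}\to\R^{l}$ with $A_{a}\subset\R$, there is a number $C_{0}$ such that each $A_{a}$ is a union of at most $C_{0}$ points and open intervals, with every coordinate of $h_{a}$ being $\mathcal{C}^{1}$ and monotone on each interval.
\item[(O4)] A semialgebraic function $\Lambda:(0,1]\to\R$ satisfies $\Lambda(\eta)\leq\eta^{-\beta}$ for some $\beta$ and all small $\eta$.
\item[(O5)] \cite[Theorem 5.8]{DDKL20} If $f:\R^{n}\to\R$ is locally Lipschitz and definable and $x(\cdot)$ is a $\mathcal{C}^{1}$ curve, then for almost every $r$ we have $(f\circ x)'(r)=\langle s,x'(r)\rangle$ for all $s\in\partial f(x(r))$.
\item[(O6)] \cite[Corollary 9]{BDLS07} For such an $f$, the set $\{f(x):0\in\partial f(x)\}$ is finite.
\end{enumerate}

\section{Counting exceptional scales}

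We bound $M(f,U,\eta)$ for three classes of functions. Charging bad scales to a quantity of bounded variation is the principle of quantitative differentiation \cite{Che12}. The first proof combines it with the curve argument of \cite{BDL09} and with uniform length bounds for definable curves, in the spirit of \cite{DK06}.

\begin{thm}
\label{thm:tame}(Definable functions) Let $f:\R^{n}\to\R$ be locally Lipschitz and definable, with Lipschitz bound $L$ on a definable set $U$, and let $0<\eta\leq L$. Then $M(f,U,\eta)<\infty$. If $f$ and $U$ are semialgebraic of complexity at most $D$, then
\[
M(f,U,\eta)\leq C(n,D)\log_{2}(2L/\eta).
\]
\end{thm}

\begin{proof}
Dividing $f$ by $L$ preserves its complexity, so we take $L=1$. For $y\in U$ and $\eta\in(0,1]$, let $A(y,\eta)$ be the set of $r>0$ for which there are $x\in U$ and $s\in\partial f(x)$ with
\[
\|x-y\|=r\quad\mbox{and}\quad|e_{f}(x,s;y)|>\eta r.
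\]
By (O1) and (O2), we can choose such a pair $(x(r),s(r))$ definably in $(y,\eta,r)$. Put
\[
u(r):=\frac{x(r)-y}{r},\qquad w(r):=\frac{f(x(r))-f(y)}{r}.
\]
The $n+1$ functions $u_{1},\dots,u_{n},w$ take values in $[-1,1]$. By (O3), $A(y,\eta)$ splits into at most $C_{0}$ pieces, each a point or an open interval on which all these functions are $\mathcal{C}^{1}$ and monotone. The number $C_{0}$ does not depend on $(y,\eta)$.

\textbf{Claim 1:} $\int_{A(y,\eta)}dr/r\leq2(n+1)C_{0}/\eta$.

On one of the intervals, differentiate $f(y+ru(r))=f(y)+rw(r)$. By (O5), $\langle s,u+ru'\rangle=w+rw'$ almost everywhere. Hence
\[
\frac{e_{f}(x(r),s(r);y)}{r}=w-\langle s,u\rangle=r\big(\langle s,u'\rangle-w'\big).
\]
The left side exceeds $\eta$ in absolute value and $\|s\|\leq1$, so
\[
\eta/r\leq|u_{1}'|+\dots+|u_{n}'|+|w'|\quad\mbox{almost everywhere}.
\]
By monotonicity, each term on the right has integral at most $2$ over the interval. Summing over the pieces proves Claim 1.

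Let $\Lambda(\eta)$ be the supremum of $1$ and of all ratios $b/a$ such that $[a,b]\subset A(y,\eta)$ for some $y\in U$. It is finite by Claim 1. It is also definable and nonincreasing in $\eta$.

\textbf{Claim 2:} $M(f,U,\eta)\leq C_{0}\big[1+\log_{2}(2\Lambda(\eta)/\eta)\big]$.

Suppose that $(x,s)$ makes $R$ exceptional at $y$, and let $r=\|x-y\|\leq R$. Then $\eta R<|e_{f}(x,s;y)|\leq2r$. Thus $r\in A(y,\eta)$ and $r\leq R<2r/\eta$. If $a$ is the left endpoint of the piece containing $r$, then $a>0$ and $a\leq R\leq2\Lambda(\eta)a/\eta$. Counting the scales in these $C_{0}$ ranges proves Claim 2, and hence the first assertion.

The pairs $(f,U)$ of complexity at most $D$ are described by finitely many Boolean formulas together with a vector $c$ of coefficients. By (O1), the vectors $c$ that describe a locally Lipschitz function with Lipschitz bound $1$ on $U$ form a semialgebraic set. Repeat the argument with $(c,y)$ in place of the parameter $y$, taking the supremum in $\Lambda$ over $c$ as well. Then $C_{0}$ and the semialgebraic function $\Lambda$ depend only on $(n,D)$. By (O4) and monotonicity, $\Lambda(\eta)\leq(2/\eta)^{\beta}$ on $(0,1]$ for some $\beta=\beta(n,D)$. Claim 2 now gives the second assertion.
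\end{proof}

The exponent $n/2$ in the next result has the same origin as in the approximation of convex bodies by polytopes \cite{Dud74}.

\begin{prop}
\label{prop:convex}(Nearly convex functions) Let $f$ have Lipschitz bound $L$ on $U\subset\R^{n}$, let $0<\eta\leq L$, and suppose that $f$ is $(\eta/4)$-convex on $U$. Then
\[
M(f,U,\eta)\leq2(72L/\eta)^{n/2+1}.
\]
\end{prop}

\begin{proof}
We may assume that $L=1$, that the base point is $y=0$, and that $f(0)=0$. Put $\epsilon=\eta/4$ and
\[
h(w):=\sup\{f(x)+\langle s,w-x\rangle-\epsilon\|x\|:x\in U,\ s\in\partial f(x)\}.
\]
By $\epsilon$-convexity, $h(w)\leq f(w)+\epsilon\|w\|$ for $w\in U$. Taking $x=0$ then shows that $h(0)=0$. So $h$ is convex and $1$-Lipschitz on $\R^{n}$. The functions
\[
h_{R}(v):=\frac{h(Rv)}{R}\quad\mbox{and}\quad\phi_{R}(z):=\min_{v}\Big\{h_{R}(v)+\frac{1}{2}\|v-z\|^{2}\Big\}
\]
are nondecreasing in $R$, and $-\|z\|-\frac{1}{2}\leq\phi_{R}(z)\leq\|z\|$. Summing over all scales, we get a series of nonnegative terms with
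\begin{equation}
\sum_{R}\big[\phi_{2R}(z)-\phi_{R}(z)\big]\leq7\quad\mbox{for }z\in\B(0,3).\label{eq:telescope}
\end{equation}

Suppose that $(x,s)$ makes $R$ exceptional at $0$, and write $x=Ru$ with $\|u\|\leq1$. Since $e_{f}(x,s;0)\leq\epsilon R$, we must have $f(x)-\langle s,x\rangle=-cR$ with $c>\eta$. Therefore
\[
h_{R}(u)\leq\langle s,u\rangle-c+\epsilon\quad\mbox{and}\quad h_{2R}(v)\geq\langle s,v\rangle-\frac{c+\epsilon}{2}\mbox{ for all }v.
\]
These two inequalities give
\begin{align*}
\phi_{2R}(z)-\phi_{R}(z) & \geq\Big[\langle s,z\rangle-\frac{\|s\|^{2}}{2}-\frac{c+\epsilon}{2}\Big]-\Big[\langle s,u\rangle-c+\epsilon+\frac{\|u-z\|^{2}}{2}\Big]\\
 & =\frac{c-3\epsilon}{2}-\frac{1}{2}\|z-u-s\|^{2}.
\end{align*}
This is at least $\eta/16$ on the ball $\B(u+s,\sqrt{\eta/8})\subset\B(0,3)$. Integrating \eqref{eq:telescope} over $\B(0,3)$, we see that the number $M$ of exceptional scales satisfies $M(\eta/16)(\eta/8)^{n/2}\leq7\cdot3^{n}$. The stated bound follows.
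\end{proof}

\begin{prop}
\label{prop:matrix}(Matrix inequalities) Let $F:X\to\mathbb{S}^{\nu}$ be $\mathcal{C}^{1}$, let $f(x)$ be the largest eigenvalue of $F(x)$, and let $0<\eta\leq L$. Suppose that $\|F'(x)\|\leq L$ and $\|F'(x)-F'(y)\|\leq\eta/2$ for all $x,y$ in a convex set $U$. Then $f$ has Lipschitz bound $L$ and is $(\eta/2)$-convex on $U$, and
\[
M(f,U,\eta)\leq\nu\lceil2\log_{2}(8L/\eta)\rceil.
\]
\end{prop}

\begin{proof}
By the chain rule \cite[Theorem 2.3.10]{Cla83}, each $s\in\partial f(x)$ is a convex combination of functionals $w\mapsto v^{T}[F'(x)w]v$, where $\|v\|=1$ and $F(x)v=f(x)v$. This gives the Lipschitz bound. As $e_{f}$ is affine in $s$, it suffices to estimate $e_{f}$ for one such functional. The matrix $B:=f(y)I-F(y)$ is positive semidefinite, and
\[
|e_{f}(x,s;y)+v^{T}Bv|=\big|v^{T}[F(x)+F'(x)(y-x)-F(y)]v\big|\leq\frac{\eta}{2}\|x-y\|.
\]
In particular, $f$ is $(\eta/2)$-convex on $U$.

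Let $\|x-y\|\leq R$. Then $Bv=[f(y)-f(x)]v+[F(x)-F(y)]v$ has norm at most $2LR$. Suppose that $B$ has no eigenvalue in $(\eta R/4,16L^{2}R/\eta)$. Each eigenvalue $\gamma$ then satisfies $\gamma\leq\eta R/4+\eta\gamma^{2}/(16L^{2}R)$. Hence $0\leq v^{T}Bv\leq\eta R/2$, and $R$ is not exceptional at $y$. Each of the $\nu$ eigenvalues lies in that interval for at most $\lceil2\log_{2}(8L/\eta)\rceil$ scales $R$.
\end{proof}

These three results and \eqref{eq:sum} give the following.

\begin{cor}
\label{cor:classes}(Boundedly semismooth functions) The following locally Lipschitz functions, and their finite sums and differences, are boundedly semismooth at $\bar{x}$:
\begin{enumerate}
\item definable functions on $\R^{n}$;
\item functions on $\R^{n}$ that are approximately convex at $\bar{x}$;
\item largest eigenvalues of $\mathcal{C}^{1}$ maps $X\to\mathbb{S}^{\nu}$, and so finite maxima of $\mathcal{C}^{1}$ functions.
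\end{enumerate}
\end{cor}

\section{Reflection algorithm for the NIP}

We state the algorithm, bound the length of its runs in Theorem \ref{thm:run}, and then deduce the local and global results.

\begin{algorithm}
\label{alg:refl}(Subgradient reflections for the NIP) The input is the system \eqref{eq:NIP} and a point $x_{0}\in X$.

\textbf{Step 0:} Put $k=0$.

\textbf{Step 1:} Stop if $x_{k}$ is feasible. Otherwise choose any index $j_{k}$ with $g_{k}:=f_{j_{k}}(x_{k})>0$ and any $s_{k}\in\partial f_{j_{k}}(x_{k})$, and put
\[
x_{k+1}:=x_{k}-t_{k}s_{k},\qquad\mbox{where }t_{k}:=2g_{k}/\|s_{k}\|^{2}.
\]

\textbf{Step 2:} Replace $k$ by $k+1$ and return to Step 1.
\end{algorithm}

The hypotheses of our convergence theorems will ensure that $s_{k}\neq0$. The order of the constraints is \emph{greedy} if $g_{k}=\max_{j}f_{j}(x_{k})$, as is automatic for $m=1$. It is \emph{cyclic} if $j_{k}$ is the first index after $j_{k-1}$, in the order $1,\dots,m,1,\dots$, that is violated at $x_{k}$.

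A \emph{run} is a sequence $x_{0},\dots,x_{N}$ of consecutive iterates, whose last point need not be feasible. It has \emph{margin} $\mu>0$ if
\begin{equation}
\mu\sum_{k=p}^{q-1}t_{k}\leq\|x_{q}-x_{p}\|\quad\mbox{whenever }0\leq p<q\leq N.\label{eq:margin}
\end{equation}
As in the perceptron theorem \cite{Nov62}, this holds if some unit vector $d$ has $\langle s_{k},d\rangle\leq-\mu$ for all $k<N$, because then $\langle x_{k+1}-x_{k},d\rangle\geq\mu t_{k}$. The linearization used in step $k$ is
\begin{equation}
\ell_{k}(y):=g_{k}+\langle s_{k},y-x_{k}\rangle=f_{j_{k}}(y)+e_{f_{j_{k}}}(x_{k},s_{k};y).\label{eq:ell}
\end{equation}
The following elementary estimate replaces Fej\'er monotonicity. Part (b) is where the factor $2$ in the step is needed.

\begin{prop}
\label{prop:principle}(Distance to a reference point) Consider a run with margin $\mu$, indices $p<q$, a point $y\in X$ and a number $a\geq0$.
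\begin{enumerate}
\item[(a)] If $\ell_{k}(y)\leq a$ for $p\leq k<q$, then $\|x_{q}-y\|\leq\|x_{p}-y\|+2a/\mu$.
\item[(b)] If $\ell_{k}(y)\geq-a$ for $p\leq k<q$, then $\|x_{p}-y\|\leq\|x_{q}-y\|+2a/\mu$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $r_{k}=\|x_{k}-y\|$. Since $t_{k}\|s_{k}\|^{2}=2g_{k}$, expanding the square gives
\begin{equation}
r_{k+1}^{2}-r_{k}^{2}=2t_{k}\ell_{k}(y).\label{eq:identity}
\end{equation}
In case (a), summation and \eqref{eq:margin} give
\[
r_{q}^{2}-r_{p}^{2}\leq\frac{2a}{\mu}\|x_{q}-x_{p}\|\leq\frac{2a}{\mu}(r_{q}+r_{p}).
\]
Now divide by $r_{q}+r_{p}$, which is positive by \eqref{eq:margin}. In case (b), the same estimate applies to $r_{p}^{2}-r_{q}^{2}$.
\end{proof}

\begin{thm}
\label{thm:run}(Length of a run) Let $L$ be a Lipschitz bound for $f_{1},\dots,f_{m}$ on $U\subset X$, let $0<\mu\leq L$, and put $\kappa:=L/\mu$. Suppose that
\[
M:=\sum_{j=1}^{m}M(f_{j},U,\mu/8)<\infty.
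\]
Put $Q:=4\kappa^{2}$ if every $f_{j}$ is $(\mu/4)$-convex on $U$, and $Q:=2^{M+3}\kappa^{2}$ otherwise. Let
\begin{equation}
K:=\big(M+m\lceil\log_{2}8\kappa\rceil\big)\lceil Q\ln2\kappa\rceil.\label{eq:K}
\end{equation}
Then every run $x_{0},\dots,x_{N}$ in $U$ with margin $\mu$ has $N<(K+1)^{m}$. Moreover, $N\leq K$ for the greedy order and $N\leq mK$ for the cyclic order.
\end{thm}

\begin{proof}
In this proof, a scale is called exceptional at $y$ if it is $(\mu/8)$-exceptional at $y$ for some $f_{j}$. There are at most $M$ of these at each $y\in U$. Let $T_{p}:=\sum_{k=p}^{N-1}t_{k}$. In Claims 1--3 we assume that an integer $b\geq1$ has the following property:
\begin{equation}
\mbox{for all }p\leq N-b\mbox{ and all }j,\mbox{ some }k\in[p,p+b)\mbox{ has }f_{j}(x_{k})\leq g_{k}.\label{eq:block}
\end{equation}
For the greedy order we can take $b=1$. For the cyclic order we can take $b=m$, since within $m$ consecutive steps each constraint is either used or found to be satisfied.

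\textbf{Claim 1:} $T_{p+b}\leq(1-1/Q)T_{p}$ whenever $p\leq N-b$.

Let $y=x_{p}$ and $\tau=T_{p}-T_{p+b}$. Given $j$, take $k$ from \eqref{eq:block}. Then
\[
f_{j}(y)\leq g_{k}+L\|x_{k}-x_{p}\|\leq\frac{L^{2}}{2}t_{k}+L^{2}\sum_{i=p}^{k-1}t_{i}\leq L^{2}\tau.
\]
In the $(\mu/4)$-convex case, let $R=4L^{2}\tau/\mu$. Otherwise, let $R$ be the smallest scale that is at least $4L^{2}\tau/\mu$ and is not exceptional at $y$, so that $R\leq2^{M+1}\cdot4L^{2}\tau/\mu$. In both cases $R\leq Q\mu\tau$, and \eqref{eq:ell} gives
\[
\ell_{k}(y)\leq L^{2}\tau+\mu R/4\leq\mu R/2\quad\mbox{whenever }k<N\mbox{ and }x_{k}\in\B(y,R).
\]
If $x_{p},\dots,x_{q-1}\in\B(y,R)$, then $x_{q}\in\B(y,R)$ by Proposition \ref{prop:principle}(a). By induction, $x_{N}\in\B(y,R)$. Now \eqref{eq:margin} gives $\mu T_{p}\leq R\leq Q\mu\tau$, which is Claim 1.

For the next two claims the reference point is $y=x_{N}$. For $p<N$, let $\rho_{p}:=\max_{p\leq k\leq N}\|x_{k}-y\|$. By \eqref{eq:margin} and the triangle inequality,
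\begin{equation}
0<\mu T_{p}\leq\rho_{p}\leq LT_{p}.\label{eq:rho}
\end{equation}
Let $R_{p}$ be the scale with $R_{p}/2<\rho_{p}\leq R_{p}$.

\textbf{Claim 2:} $R_{0},\dots,R_{N-1}$ take at most $M+m\lceil\log_{2}8\kappa\rceil$ distinct values.

For each $j$, at most $\lceil\log_{2}8\kappa\rceil$ scales $R$ satisfy
\begin{equation}
-LR<f_{j}(y)<-\mu R/8.\label{eq:slack}
\end{equation}
So it is enough to show that each $R=R_{p}$ is exceptional at $y$ or satisfies \eqref{eq:slack} for some $j$. Suppose that neither holds. For $p\leq k<N$ we have $x_{k}\in\B(y,R)$, and so $f_{j_{k}}(y)\geq g_{k}-LR>-LR$. As \eqref{eq:slack} fails, $f_{j_{k}}(y)\geq-\mu R/8$. As $R$ is not exceptional, $\ell_{k}(y)\geq-\mu R/4$. Proposition \ref{prop:principle}(b), applied to the indices $k<N$, now gives $\|x_{k}-y\|\leq R/2$ for all $k\geq p$. This contradicts $\rho_{p}>R/2$.

\textbf{Claim 3:} $N\leq bK$.

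Let $c=\lceil Q\ln2\kappa\rceil$. Suppose that $p<q<N$ and $R_{p}=R_{q}$. Then $\rho_{q}>\rho_{p}/2$, so $T_{q}>T_{p}/(2\kappa)$ by \eqref{eq:rho}. If $q-p\geq bc$, then $c$ applications of Claim 1 would give $T_{q}\leq\exp(-c/Q)T_{p}\leq T_{p}/(2\kappa)$. Hence $q-p<bc$, and each value in Claim 2 occurs at most $bc$ times. This proves Claim 3, and with it the bounds for the greedy and cyclic orders.

\textbf{Claim 4:} A run in $U$ with margin $\mu$ that uses at most $l$ different constraints, in any order, has fewer than $(K+1)^{l}$ steps.

We use induction on $l$, as one does on the number of walls when counting collisions \cite{BFK98}. The case $l=0$ is trivial. Consider a run that uses exactly $l\geq1$ constraints, and discard the other constraints. Claims 1--3 hold for the smaller system with the same constants. Put $b=(K+1)^{l-1}$. Any $b$ consecutive steps form a run in $U$ with margin $\mu$, so by the induction hypothesis they use all $l$ constraints. Thus \eqref{eq:block} holds, and Claim 3 gives $N\leq K(K+1)^{l-1}<(K+1)^{l}$.

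The case $l=m$ of Claim 4 completes the proof.
\end{proof}

Substituting Theorem \ref{thm:tame} and Propositions \ref{prop:convex} and \ref{prop:matrix}, with $\eta=\mu/8$, into \eqref{eq:K} gives the following.

\begin{cor}
\label{cor:K}(Size of $K$) In the setting of Theorem \ref{thm:run}:
\begin{enumerate}
\item[(a)] If $X=\R^{n}$, and $U$ and the $f_{j}$ are semialgebraic of complexity at most $D$, then $K\leq(2\kappa)^{C(n,D)m}$.
\item[(b)] If $X=\R^{n}$ and each $f_{j}$ is $(\mu/32)$-convex on $U$, then $K\leq C(n)\,m\,\kappa^{n/2+3}\ln2\kappa$.
\item[(c)] If each $f_{j}$ is as in Proposition \ref{prop:matrix} with $\eta=\mu/8$, and the matrix sizes add up to $\nu$, then $K\leq C\nu\kappa^{2}\ln^{2}2\kappa$ for an absolute constant $C$.
\end{enumerate}
\end{cor}

Our constraint qualification at a feasible point $\bar{x}$ is the following.
\begin{enumerate}
\item[(CQ)] There are a unit vector $d$, a number $\mu>0$ and a neighborhood $V$ of $\bar{x}$ such that $\langle s,d\rangle\leq-\mu$ whenever $x\in V$, $f_{j}(x)>0$ and $s\in\partial f_{j}(x)$.
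\end{enumerate}
It follows from the Mangasarian--Fromovitz condition
\begin{equation}
0\notin\operatorname{conv}\bigcup\{\partial f_{j}(\bar{x}):f_{j}(\bar{x})=0\}.\label{eq:MFCQ}
\end{equation}
Indeed, this convex hull is weakly compact, so separation gives a unit vector $d$ with $f_{j}^{0}(\bar{x};d)<0$ for all active $j$. Upper semicontinuity gives a uniform negative bound near $\bar{x}$, and the inactive constraints are satisfied there.

\begin{thm}
\label{thm:local}(Local termination of Algorithm \ref{alg:refl}) Let $\bar{x}$ be a feasible point of \eqref{eq:NIP} at which (CQ) holds.
\begin{enumerate}
\item[(a)] Suppose that each $f_{j}$ is semismooth at every point near $\bar{x}$. Then there is a neighborhood $W$ of $\bar{x}$ such that, for every $x_{0}\in W$ and all choices of $j_{k}$ and $s_{k}$, the algorithm reaches a feasible point in finitely many steps.
\item[(b)] Suppose that each $f_{j}$ is boundedly semismooth at $\bar{x}$, for example one of the functions in Corollary \ref{cor:classes}. Then there are a neighborhood $W$ of $\bar{x}$ and an integer $\bar{N}$ such that, for every $x_{0}\in W$ and all choices of $j_{k}$ and $s_{k}$, the algorithm reaches a feasible point in at most $\bar{N}$ steps.
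\end{enumerate}
\end{thm}

\begin{proof}
In both cases the $f_{j}$ are semismooth at $\bar{x}$. So for all small $R>0$, the ball $U:=\B(\bar{x},R)$ lies in $V$, the $f_{j}$ have a Lipschitz bound $L\geq\mu$ on $U$, and $e_{f_{j}}(x,s;\bar{x})\leq\mu R/4$ for $x\in U$ and $s\in\partial f_{j}(x)$. In case (a), take $R$ so small that the $f_{j}$ are also semismooth throughout $U$. In case (b), take it so small that each $M(f_{j},U,\mu/8)$ is finite. Put $W:=\B(\bar{x},R/2)$.

\textbf{Claim 1:} From $x_{0}\in W$, the algorithm is well defined, and its runs stay in $U$ and have margin $\mu$.

Suppose that $x_{0},\dots,x_{q-1}$ are infeasible and lie in $U$. By (CQ), $s_{0},\dots,s_{q-1}$ are nonzero and the run $x_{0},\dots,x_{q}$ has margin $\mu$. Since $\bar{x}$ is feasible, \eqref{eq:ell} gives $\ell_{k}(\bar{x})\leq\mu R/4$ for $k<q$. Proposition \ref{prop:principle}(a) yields $\|x_{q}-\bar{x}\|\leq R/2+R/2$, and Claim 1 follows by induction.

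Part (b) is now a consequence of Theorem \ref{thm:run}.

\textbf{Claim 2:} In case (a), the algorithm cannot take infinitely many steps.

Suppose that it does. By \eqref{eq:margin}, $\sum_{k}t_{k}\leq2R/\mu$. Hence $x_{k}$ converges to some $y\in U$, and $g_{k}\leq L^{2}t_{k}/2\to0$. Every constraint that is used infinitely often therefore vanishes at $y$. By \eqref{eq:ell} and semismoothness at $y$, there is a $k_{0}$ such that
\[
\ell_{k}(y)\geq-\frac{\mu}{4}\|x_{k}-y\|\quad\mbox{for all }k\geq k_{0}.
\]
Let $\rho=\max_{k\geq k_{0}}\|x_{k}-y\|$, attained at $k=p$. The steps are nonzero, so $\rho>0$. Proposition \ref{prop:principle}(b) gives $\rho\leq\|x_{q}-y\|+\rho/2$ for all $q>p$, which is impossible since $x_{q}\to y$.
\end{proof}

The ball $U$ in this proof can be taken as small as we like. So for semialgebraic functions, for approximately convex functions on $\R^{n}$, and for $\mathcal{C}^{1}$ matrix inequalities, the number of steps obeys Theorem \ref{thm:run} with $K$ as in Corollary \ref{cor:K}(a), (b) and (c) respectively.

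We turn to global results, under one of two conditions.
\begin{enumerate}
\item[(G1)] There are a unit vector $d$ and $\mu>0$ such that $\langle s,d\rangle\leq-\mu$ whenever $f_{j}(x)>0$ and $s\in\partial f_{j}(x)$. In this case let $U:=X$.
\item[(G2)] There are $z\in X$ and $\sigma>0$ such that $f_{j}(x)+\langle s,z-x\rangle\leq-\sigma$ whenever $f_{j}(x)>0$ and $s\in\partial f_{j}(x)$. In this case let $U:=\B(z,\|x_{0}-z\|)$ and $\mu:=\sigma/\|x_{0}-z\|$.
\end{enumerate}
For convex functions, (G2) holds with any Slater point $z$. In general it asks for a subgradient inequality at the single point $z$.

\begin{thm}
\label{thm:global}(Global termination of Algorithm \ref{alg:refl}) Let $X=\R^{n}$, let $x_{0}$ be any infeasible point, and assume (G1) or (G2). Let $L$ be a Lipschitz bound for the $f_{j}$ on $U$, and put $\kappa=L/\mu$.
\begin{enumerate}
\item[(a)] If the $f_{j}$ are semialgebraic of complexity at most $D$, the algorithm stops within $(2\kappa)^{Cm}$ steps for the greedy and cyclic orders, and within $(2\kappa)^{Cm^{2}}$ steps for any order. Here $C$ depends only on $n$ and $D$.
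\item[(b)] If $m=1$ and $f_{1}$ is convex, it stops within $C(n)\kappa^{n/2+3}\ln2\kappa$ steps.
\end{enumerate}
Under (G1), these bounds do not depend on $x_{0}$.
\end{thm}

\begin{proof}
Either condition forces $s_{k}\neq0$, and under (G1) every run has margin $\mu$. Under (G2), taking $x=z$ shows that $z$ is feasible, so $x_{0}\neq z$. Also $\ell_{k}(z)\leq-\sigma$. By \eqref{eq:identity}, the iterates stay in $U$, and for $p<q$,
\[
2\sigma\sum_{k=p}^{q-1}t_{k}\leq\|x_{p}-z\|^{2}-\|x_{q}-z\|^{2}\leq2\|x_{0}-z\|\,\|x_{q}-x_{p}\|.
\]
So every run again has margin $\mu$. Applying \eqref{eq:margin} to the first step shows that $\mu\leq L$. The conclusions follow from Theorem \ref{thm:run} and Corollary \ref{cor:K}, as $U$ has complexity at most $2$.
\end{proof}

For a definable function, the constraint qualification holds at all but finitely many levels.

\begin{cor}
(Generic levels) Let $f:\R^{n}\to\R$ be locally Lipschitz and definable, with bounded sublevel sets. For all but finitely many $c\in\R$, there are $\delta>0$ and $\bar{N}$ such that Algorithm \ref{alg:refl}, applied to $f-c$, stops within $\bar{N}$ steps whenever $f(x_{0})\leq c+\delta$.
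\end{cor}

\begin{proof}
Exclude the values in (O6). Then \eqref{eq:MFCQ} holds at every point of the compact set $f^{-1}(c)$. Cover this set by the interiors of finitely many neighborhoods from Theorem \ref{thm:local}(b). By compactness, they cover $f^{-1}([c,c+\delta])$ for some $\delta>0$.
\end{proof}

\begin{cor}
(Reflections for the SIP) Let $S_{1},\dots,S_{m}\subset\R^{n}$ be closed definable sets containing $\bar{x}$. Suppose that a unit vector $d$ has $\langle v,d\rangle<0$ for every nonzero limiting normal $v$ to any $S_{j}$ at $\bar{x}$. Consider steps $x\mapsto2x'-x$, where $x'$ is a nearest point to $x$ in any $S_{j}$ that does not contain $x$. Then there is an $\bar{N}$ such that, from all points near $\bar{x}$, every sequence of such steps solves \eqref{eq:SIP} within $\bar{N}$ steps.
\end{cor}

\begin{proof}
Take the definable functions $f_{j}=d(\cdot,S_{j})$. For $x\notin S_{j}$, the set $\partial f_{j}(x)$ is the convex hull of the unit normals $(x-x')/\|x-x'\|$ at the nearest points $x'$; see \cite[Example 8.53]{RW98}. The steps described are thus steps of Algorithm \ref{alg:refl}. As $x\to\bar{x}$, every cluster point of these normals is a unit limiting normal at $\bar{x}$. Hence (CQ) holds by compactness, and Theorem \ref{thm:local}(b) applies.
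\end{proof}

\begin{rem}
\label{rem:robust}(Inexact steps) Theorem \ref{thm:local}(b) remains true if $s_{k}$ is only within $\mu/32$ of $\partial f_{j_{k}}(x_{k})$. To see this, use the sets $\partial f_{j}(x)+\B(0,\mu/32)$ in place of $\partial f_{j}(x)$. The errors $e_{f_{j}}$ change by at most $(\mu/32)\|x-y\|$, so a $(\mu/16)$-exceptional scale for the enlarged sets is $(\mu/32)$-exceptional in the original sense. The proofs then apply with $\mu/2$ and $2L$ in place of $\mu$ and $L$. The step \eqref{eq:step} with $\epsilon=0$ is the reflection that uses the vector $2s/\lambda$. So any relaxation parameters with $|2/\lambda-1|\leq1/(32\kappa)$ are allowed.
\end{rem}

\section{Sharpness of the results}

We first show that the term $n/2$ in the exponent of Theorem \ref{thm:global}(b) cannot be improved.

\begin{prop}
\label{prop:lower}(Long runs for convex functions) For each $n\geq3$ there is a $c(n)>0$ with the following property. For all large $\kappa$, some convex, piecewise affine, $1$-Lipschitz function on $\R^{n}$ satisfies (G1) with $\mu=1/\kappa$ and has a run of at least $c(n)\kappa^{n/2-1}$ steps.
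\end{prop}

\begin{proof}
For $z\in\R^{n-2}$, let $\psi(z)=(1,z)/\|(1,z)\|\in\R^{n-1}$. The derivative of $\psi$ has norm at most $1$ and is an isometry at $0$. So we can fix $a\in(0,1]$ such that, for all $z,z'\in[0,a]^{n-2}$, the angle between $\psi(z)$ and $\psi(z')$ is at most $\pi/2$ and lies between $\frac{3}{4}\|z-z'\|$ and $\|z-z'\|$.

Let $\theta=\sqrt{80/\kappa}$, with $\kappa$ so large that $\theta\leq a$. List the points of $\theta\mathbb{Z}^{n-2}\cap[0,a]^{n-2}$ as $z_{0},\dots,z_{N}$, sweeping the grid back and forth so that consecutive points are at distance $\theta$. Then $N+1\geq(a/\theta)^{n-2}$. Put
\[
u_{k}=\psi(z_{k})\quad\mbox{and}\quad v_{k}=\frac{u_{k}+u_{k+1}}{\|u_{k}+u_{k+1}\|}.
\]
The vector $v_{j}$ is the image under $\psi$ of a point of the grid edge $[z_{j},z_{j+1}]$. That edge is at distance at least $\theta$ from $z_{k}$ unless $j\in\{k-1,k\}$. Hence
\begin{equation}
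\langle v_{k},u_{k}\rangle\geq\cos\frac{\theta}{2},\qquad(-1)^{j+k}\langle v_{j},u_{k}\rangle\leq\cos\frac{3\theta}{4}\quad\mbox{for }j\neq k,\label{eq:angles}
\end{equation}
where for $j=k-1$ the second inequality holds because its left side is negative.

Let $\delta=\theta^{2}/40=2/\kappa$ and $x_{k}=(1-\delta)^{k}\big(1,(-1)^{k}u_{k}\big)\in\R^{n}$. Then $x_{k}-x_{k+1}=(1-\delta)^{k}w_{k}$, where
\[
w_{k}=\big(\delta,(-1)^{k}[u_{k}+(1-\delta)u_{k+1}]\big).
\]
The vector $w_{k}$ has norm at most $2$. It is within $\sqrt{2}\delta$ of $\big(0,(-1)^{k}[u_{k}+u_{k+1}]\big)$, whose norm is $2\langle v_{k},u_{k}\rangle\geq\sqrt{2}$. So $s_{k}:=w_{k}/\|w_{k}\|$ is within $2\delta$ of $(0,(-1)^{k}v_{k})$, and its first coordinate is at least $\delta/2=1/\kappa$. Define
\[
h_{k}(x)=\Big\langle s_{k},x-\frac{x_{k}+x_{k+1}}{2}\Big\rangle\quad\mbox{and}\quad f=\max_{0\leq k<N}h_{k}.
\]
Then $f$ is $1$-Lipschitz and satisfies (G1) with $d=(-1,0,\dots,0)$ and $\mu=1/\kappa$.

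Since $\|x_{j}\|>\|x_{j+1}\|$, we have $h_{j}(x)\leq\langle s_{j},x\rangle$. By \eqref{eq:angles}, for $j\neq k$,
\[
h_{j}(x_{k})\leq(1-\delta)^{k}\Big[\cos\frac{3\theta}{4}+3\delta\Big],
\]
while
\[
h_{k}(x_{k})=\frac{1}{2}\|x_{k}-x_{k+1}\|\geq(1-\delta)^{k}\Big[\cos\frac{\theta}{2}-\delta\Big].
\]
For $\theta\leq1$ we have $\cos\frac{\theta}{2}-\cos\frac{3\theta}{4}=2\sin\frac{5\theta}{8}\sin\frac{\theta}{8}\geq\theta^{2}/8>4\delta$. Therefore $f=h_{k}$ near $x_{k}$, and Algorithm \ref{alg:refl} maps $x_{k}$ to $x_{k+1}$ for every $k<N$. Finally, $N+1\geq(a^{2}\kappa/80)^{n/2-1}$.
\end{proof}

The remaining examples concern the hypotheses. In each of them $m=1$.

\begin{example}
(No other relaxation parameter works for all problems) Fix $\lambda>0$ with $\lambda\neq2$, and let $f(a,b)=a\sin\varphi+|b|\cos\varphi$, a wedge of the kind studied in \cite{Gof80}. At $\varphi=0$, the polynomial $\rho^{2}-\lambda\cos(2\varphi)\rho+\lambda-1$ has the simple root $1$. For small $\varphi>0$ it therefore has a positive root $\rho$, and $\rho\neq1$. For any $c>0$, the points
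\[
x_{k}=c\lambda\rho^{k}\Big(\frac{\sin\varphi}{1-\rho},\,(-1)^{k}\frac{\cos\varphi}{1+\rho}\Big)
\]
satisfy $f(x_{k})=c\rho^{k}>0$ and $x_{k+1}=x_{k}-\lambda f(x_{k})\nabla f(x_{k})$, with $\|\nabla f(x_{k})\|=1$. So \eqref{eq:step} with $\epsilon=0$ fails to terminate from points arbitrarily near $0$, although $0\notin\partial f(0)$.
\end{example}

\begin{example}
(Metric regularity cannot replace (CQ)) Let $f(a,b)=\min\{|a|,2|a|-|b|\}$. From any point, $f$ decreases at unit rate along the path that first lowers $|a|$ until $|a|\leq|b|$ and then raises $|b|$. Thus $d\big(x,f^{-1}((-\infty,c])\big)\leq\max\{f(x)-c,0\}$ for all $x$ and $c$. This is the metric regularity of the epigraphical map that is used in \cite{Pan14}. Nevertheless, Algorithm \ref{alg:refl} cycles between $(a,0)$ and $(-a,0)$ for every $a\neq0$.
\end{example}

\begin{example}
(Theorem \ref{thm:global}(a) fails for analytic functions) The function $f(a,b)=a+b-\frac{1}{\pi}\sin2\pi b$ is analytic and globally Lipschitz, and it satisfies (G1) with $d=(-1,0)$ and $\mu=1$. At $x_{k}=(1-k,k)$ we have $f(x_{k})=1$ and $\nabla f(x_{k})=(1,-1)$. So the algorithm maps $x_{k}$ to $x_{k+1}$ for all $k$.
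\end{example}

\begin{example}
\label{ex:Hilbert}(Convexity is not enough in infinite dimensions) Let $u,u_{0},u_{1},\dots$ be orthonormal, and put
\[
s_{k}=\frac{u+2u_{k}}{\sqrt{5}},\qquad x_{k}=\sum_{i\geq k}4^{-i}s_{i},\qquad h_{k}(x)=\langle s_{k},x-x_{k}\rangle+\frac{4^{-k}}{2}.
\]
The function $f=\sup_{k}h_{k}$ is convex and $1$-Lipschitz. The numbers $h_{k}(0)$ are negative and tend to $0$, so $f(0)=0$. Also $f(x+tu)=f(x)+t/\sqrt{5}$, so $0\notin\partial f(0)$. Since $\langle s_{i},s_{j}\rangle=1/5$ for $i\neq j$, we have $h_{j}(x_{k})<0$ for $j<k$, and $h_{j}(x_{k})\leq(\frac{4}{15}+\frac{1}{8})4^{-k}$ for $j>k$. As $\frac{4}{15}+\frac{1}{8}<\frac{1}{2}$, it follows that $f=h_{k}$ near $x_{k}$. The algorithm thus maps $x_{k}$ to $x_{k+1}$ for all $k$, while $x_{k}\to0$. So the semismoothness in Theorem \ref{thm:local}(a) cannot be replaced by convexity, although the perturbed method of \cite{Pan14} does terminate near $0$ on this function.
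\end{example}

\begin{thebibliography}{BBILS24}

\bibitem[ABD18]{ABD18} J.S. Athreya, K. Burdzy, and M. Duarte, \emph{On pinned billiard balls and foldings}, arXiv:1807.08320, 2018.

\bibitem[BBILS24]{BBILS24} R. Behling, Y. Bello-Cruz, A.N. Iusem, D. Liu, and L.-R. Santos, \emph{A finitely convergent circumcenter method for the convex feasibility problem}, SIAM J. Optim. \textbf{34} (2024), 2535--2556.

\bibitem[BDL09]{BDL09} J. Bolte, A. Daniilidis, and A.S. Lewis, \emph{Tame functions are semismooth}, Math. Program. \textbf{117} (2009), 5--19.

\bibitem[BDLS07]{BDLS07} J. Bolte, A. Daniilidis, A.S. Lewis, and M. Shiota, \emph{Clarke subgradients of stratifiable functions}, SIAM J. Optim. \textbf{18} (2007), 556--572.

\bibitem[BFK98]{BFK98} D. Burago, S. Ferleger, and A. Kononenko, \emph{Uniform estimates on the number of collisions in semi-dispersing billiards}, Ann. of Math. \textbf{147} (1998), 695--708.

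\bibitem[BT26]{BT26} H.H. Bauschke and T.T. Tung, \emph{Finite convergence of a generalized perceptron algorithm}, arXiv:2604.22265, 2026.

\bibitem[BWWX15]{BWWX15} H.H. Bauschke, C. Wang, X. Wang, and J. Xu, \emph{On the finite convergence of a projected cutter method}, J. Optim. Theory Appl. \textbf{165} (2015), 901--916.

\bibitem[CD22]{CD22} V. Charisopoulos and D. Davis, \emph{A superlinearly convergent subgradient method for sharp semismooth problems}, arXiv:2201.04611, 2022.

\bibitem[Che12]{Che12} J. Cheeger, \emph{Quantitative differentiation: a general formulation}, Comm. Pure Appl. Math. \textbf{65} (2012), 1641--1670.

\bibitem[Cla83]{Cla83} F.H. Clarke, \emph{Optimization and nonsmooth analysis}, Wiley, 1983.

\bibitem[CS26]{CS26} E. Chzhen and S. Schechtman, \emph{On convergence rates of subgradient descent on semialgebraic functions}, arXiv:2604.17060, 2026.

\bibitem[DDKL20]{DDKL20} D. Davis, D. Drusvyatskiy, S. Kakade, and J.D. Lee, \emph{Stochastic subgradient method converges on tame functions}, Found. Comput. Math. \textbf{20} (2020), 119--154.

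\bibitem[DK06]{DK06} D. D'Acunto and K. Kurdyka, \emph{Bounds for gradient trajectories and geodesic diameter of real algebraic sets}, Bull. London Math. Soc. \textbf{38} (2006), 951--965.

\bibitem[DPI88]{DPI88} A.R. De Pierro and A.N. Iusem, \emph{A finitely convergent ``row-action'' method for the convex feasibility problem}, Appl. Math. Optim. \textbf{17} (1988), 225--235.

\bibitem[Dud74]{Dud74} R.M. Dudley, \emph{Metric entropy of some classes of sets with differentiable boundaries}, J. Approx. Theory \textbf{10} (1974), 227--236.

\bibitem[Fuk82]{Fuk82} M. Fukushima, \emph{A finitely convergent algorithm for convex inequalities}, IEEE Trans. Automat. Control \textbf{27} (1982), 1126--1127.

\bibitem[GBH26]{GBH26} V. Guigues, R. Behling, and A. Henarejos, \emph{Relaxed centralized circumcentered-reflection methods for convex feasibility: convergence and finite termination}, arXiv:2610.13713, 2026.

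\bibitem[Gof80]{Gof80} J.-L. Goffin, \emph{The relaxation method for solving systems of linear inequalities}, Math. Oper. Res. \textbf{5} (1980), 388--414.

\bibitem[KRZ21]{KRZ21} V.I. Kolobov, S. Reich, and R. Zalas, \emph{Finitely convergent iterative methods with overrelaxations revisited}, arXiv:2102.00471, 2021.

\bibitem[LLM09]{LLM09} A.S. Lewis, D.R. Luke, and J. Malick, \emph{Local linear convergence for alternating and averaged nonconvex projections}, Found. Comput. Math. \textbf{9} (2009), 485--513.

\bibitem[LS25]{LS25} L. Lai and M. Song, \emph{On the diameter of subgradient sequences in o-minimal structures}, arXiv:2511.06868, 2025.

\bibitem[Mif77]{Mif77} R. Mifflin, \emph{Semismooth and semiconvex functions in constrained optimization}, SIAM J. Control Optim. \textbf{15} (1977), 959--972.

\bibitem[MS54]{MS54} T.S. Motzkin and I.J. Schoenberg, \emph{The relaxation method for linear inequalities}, Canad. J. Math. \textbf{6} (1954), 393--404.

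\bibitem[NLT00]{NLT00} H.V. Ngai, D.T. Luc, and M. Th\'era, \emph{Approximate convex functions}, J. Nonlinear Convex Anal. \textbf{1} (2000), 155--176.

\bibitem[Nov62]{Nov62} A.B.J. Novikoff, \emph{On convergence proofs on perceptrons}, Proc. Sympos. Math. Theory of Automata, 1962, pp. 615--622.

\bibitem[Pan14]{Pan14} C.H.J. Pang, \emph{Finitely convergent algorithm for nonconvex inequality problems}, arXiv:1405.7280, 2014.

\bibitem[Pol69]{Pol69} B.T. Polyak, \emph{Minimization of unsmooth functionals}, USSR Comput. Math. Math. Phys. \textbf{9} (1969), 14--29.

\bibitem[Rob76]{Rob76} S.M. Robinson, \emph{A subgradient algorithm for solving $K$-convex inequalities}, Optimization and Operations Research, Springer, 1976, pp. 237--245.

\bibitem[RW98]{RW98} R.T. Rockafellar and R.J.-B. Wets, \emph{Variational analysis}, Springer, 1998.

\bibitem[vdDM96]{vdDM96} L. van den Dries and C. Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J. \textbf{84} (1996), 497--540.

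\end{thebibliography}

\end{document}
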